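# A Maximum Principle with Layered Multipliers for Problems with Mixed and Pure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known necessary conditions for nonsmooth optimal control problems with mixed and pure state constraints supply one nonzero multiplier set, which may vanish on all or most of the time interval. We strengthen the conditions of Boccia, de Pinho and Vinter under their own hypotheses: Lipschitz data, measurable time dependence and a bounded slope condition on the mixed constraint. No qualification of the pure state constraint is assumed. A $W^{1,1}$ local minimizer is shown to possess an ordered family of multiplier sets, defined on nested intervals around an arbitrarily prescribed time. Each set is nontrivial on its own layer of times. The outermost one gives the known conditions, and the innermost one is nontrivial at the prescribed time. At almost every time not interior to a layer, the optimal control minimizes or maximizes the velocity along a generalized gradient of the state constraint. Consequently, almost every time either has this last property or has a neighborhood on which the maximum principle holds with a nowhere vanishing multiplier. Examples show that the layers can be forced to be separated by any prescribed closed set containing the end-times.

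**Key Words:** Optimal Control, Maximum Principle, State Constraints, Degeneracy, Nonsmooth Analysis.

**AMS Subject Classifications:** 49K15, 49J52

## 1 Introduction

In the classical maximum principle, the cost multiplier $\lambda^0$ and the costate $p(\cdot)$ satisfy
$$(\lambda^0,p(t))\ne(0,0)\quad\text{for every }t\in[a,b]. \tag{1.1}$$
Thus no time is left without information about the optimal control. This remains so for mixed control/state constraints satisfying the bounded slope condition, as Clarke and de Pinho [10] deduced from Clarke's stratified necessary conditions [9].

Building on [4], Boccia, de Pinho and Vinter [5, Thm. 2.2] extended this theory to problems that also have a pure state constraint $h(t,x(t))\le0$. A measure $\mu$ now enters the costate equation, and (1.1) is replaced by
$$\lambda^0+\|p\|_{L^\infty}+\|\mu\|_{T.V.}=1. \tag{1.2}$$
This is much weaker. A jump can annihilate the costate, and the conditions then say nothing about the control at later times. If the initial state is fixed on the boundary of the constraint, an atom of $\mu$ at $t=a$ typically makes every feasible process an extremal.

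There is a large literature on this degeneracy. It includes work of Dubovitskii and Dubovitskii [12], Arutyunov and Aseev [2], Ferreira, Fontes and Vinter [13], Rampazzo and Vinter [19], Lopes, Fontes and de Pinho [17], Fontes and Frankowska [14], Palladino and Vinter [18], and Fusco and Motta [15]. For nonregular mixed constraints, Dmitruk and Osmolovskii [11] prove a local minimum principle with a global nontriviality condition, and Becerril and Cortez [3] give criteria for nondegeneracy. In all these works, nondegeneracy is obtained from a controllability condition, an inward pointing condition or a similar qualification. Some such condition is necessary if one asks for a single multiplier set, since there are problems whose only multiplier sets are degenerate; see [1].

We show here that a substitute for (1.1) holds with no qualification of the pure state constraint, provided several multiplier sets are admitted. Under the hypotheses of [5, Thm. 2.2], and for any prescribed time $c$, we divide $[a,b]$ into *layers* ordered outwards from $c$. Each layer has a multiplier set which is nontrivial there and vanishes further in. The outermost layer yields [5, Thm. 2.2], and the innermost satisfies (1.1) at $t=c$. Layers may reduce to points, and such points may fill a set of positive measure. At almost all of them the Weierstrass condition holds with $\lambda^0=0$ and with the costate replaced by a signed generalized gradient of $h$. This is Thm. 2.3. Section 3 derives a pointwise maximum principle from it, describes how degeneracy can occur, and shows that the layer structure cannot be simplified.

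The proof constructs approximate multipliers whose errors at time $t$ are small relative to the mass of the measure *between $c$ and $t$*. The usual constructions only make them small relative to the total mass. To achieve this we cut trajectories at $c$ and tighten the state constraint in proportion to the accumulated change of control. The layers are then the different rates at which the approximate multipliers diverge.

Several ingredients are borrowed. The use of Ekeland's principle with penalties is standard [7, 20], and treating a copy of the state as a control is Clarke's decoupling device [8]. The concatenation in Lemma 4.4 resembles that of Ingalls, Sontag and Wang [16]. Ordered families of multipliers have a precedent in facial reduction for convex programs [6]. The proof does not use any earlier maximum principle.

*Notation:* $\mathbb B$ is the open unit ball, $\operatorname{co}$ denotes convex hull, and $\alpha^+=\max\{\alpha,0\}$. We write $N^P,N^L,N^C$ for the proximal, limiting and Clarke normal cones, and $\partial_L,\partial_C$ for the limiting and Clarke subdifferentials, as in [20]. The norm on $W^{1,1}$ is $|x(a)|+\|\dot x\|_{L^1}$. The symbols $\mathcal L$ and $\mathcal B$ denote the Lebesgue and Borel $\sigma$-algebras. Finally, $\partial^>_xh(t,x)$ is the set of limits of gradients $\nabla_xh(t_i,x_i)$ taken along sequences $(t_i,x_i)\to(t,x)$ with $h(t_i,x_i)>0$.

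## 2 Necessary Conditions for a General Problem

The problem is that of [5]:
$$(P)\quad\begin{cases}\text{Minimize } J(x,u):=\ell(x(a),x(b))+\int_a^b\Lambda(t,x(t),u(t))\,dt\\ \text{over } x\in W^{1,1}([a,b];\mathbb R^n)\text{ and measurable }u=(v,w)\text{ such that}\\ \quad\dot x(t)=f(t,x(t),u(t)),\quad w(t)\in W(t),\quad (x(t),v(t))\in S(t,w(t))\quad\text{a.e.},\\ \quad h(t,x(t))\le0\ \text{ for all }t\in[a,b],\qquad (x(a),x(b))\in E.\end{cases}$$
Here $v\in\mathbb R^{m_v}$ and $w\in\mathbb R^{m_w}$. A pair $(x,u)$ satisfying the constraints, with integrable running cost, is a *feasible process*.

**Definition 2.1** Let $R(\cdot)$ be a multifunction with open values in $\mathbb R^{m_v+m_w}$. A feasible process $(\bar x,\bar u)$ is a *$W^{1,1}$ local minimizer w.r.t. $R(\cdot)$* if, for some $\epsilon_0>0$, it minimizes $J$ over the feasible processes with $\|x-\bar x\|_{W^{1,1}}\le\epsilon_0$ and $u(t)\in R(t)$ a.e.

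Write $\bar u=(\bar v,\bar w)$, $\bar e=(\bar x(a),\bar x(b))$, $F=(f,\Lambda)$ and
$$R(t,w)=\{v:(v,w)\in R(t)\},\qquad S_0(t,w)=S(t,w)\cap\big((\bar x(t)+\epsilon_0\mathbb B)\times R(t,w)\big).$$
The hypotheses are as follows, with $\epsilon_0$ reduced if necessary.

**(H1):** $\ell$ is Lipschitz near $\bar e$, and $E$ is closed. The graphs of $W$, $S$ and $R$ are $\mathcal L\times\mathcal B$ measurable.

**(H2):** $h$ is upper semicontinuous, and each $h(t,\cdot)$ is Lipschitz on $\bar x(t)+\epsilon_0\mathbb B$ with a constant $k_h$ independent of $t$.

**(H3):** $F$ is $\mathcal L\times\mathcal B$ measurable in $(t,w)$ for each $(x,v)$. There are $\mathcal L\times\mathcal B$ measurable functions $k_x,k_v$ such that, for a.e. $t$ and all $w\in W(t)$,
$$|F(t,x,v,w)-F(t,x',v',w)|\le k_x(t,w)|x-x'|+k_v(t,w)|v-v'|$$
for all $(x,v),(x',v')$ in a neighborhood of $S_0(t,w)$.

**(BS):** There is a measurable $k_S:[a,b]\to(0,\infty)$ such that, for a.e. $t$ and all $w\in W(t)$, the set $S(t,w)$ is closed and
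$$(x,v)\in S_0(t,w),\ \ (\alpha,\beta)\in N^P_{S(t,w)}(x,v)\ \Longrightarrow\ |\alpha|\le k_S(t)|\beta|.$$

**(H4):** $k_x(t,\bar w(t))+k_S(t)k_v(t,\bar w(t))$ is integrable, and $\bar u(t)+\eta k_S(t)\mathbb B\subset R(t)$ a.e. for some $\eta>0$.

These are the hypotheses of [5, Thm. 2.2], with the measurability of $R$, which is tacit there, made explicit. That paper also requires $R(t)$ to be convex and to contain a fixed ball, and $k_S$ to be bounded away from zero. We do not need these requirements; for positive $k_S$, the rescaling in Section 4.1 makes a lower bound unnecessary.

We call $t$ a *contact time* if $h(t,\bar x(t))=0$. Define
$$\begin{aligned}U(t)&=\{(v,w)\in R(t): w\in W(t),\ (\bar x(t),v)\in S(t,w)\},\\ G(t)&=\operatorname{co}\partial_x^>h(t,\bar x(t)),\\ H_\lambda(t,x,u,q)&=q\cdot f(t,x,u)-\lambda\Lambda(t,x,u),\\ \mathcal E(t,x,v,q,\lambda)&=\partial_L\big(-H_\lambda(t,\cdot,\cdot,\bar w(t),q)\big)(x,v)+N^L_{S(t,\bar w(t))}(x,v).\end{aligned}$$
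The multifunction $G$ has closed graph and is bounded by $k_h$. It is empty except at contact times.

Fix a *base time* $c\in[a,b]$. Let $T$ be the disjoint union of $T^-=[a,c]$ and $T^+=[c,b]$, where $T^-$ is omitted if $c=a$ and $T^+$ is omitted if $c=b$. An interior base time thus appears twice, so a measure on $T$ can have an atom on each side of it. Put
$$T_t=[t,c]\subset T^-\ \text{ if }t<c,\qquad T_t=[c,t]\subset T^+\ \text{ if }t>c,\qquad T_c=\emptyset.$$
For an interval $I\subset[a,b]$ containing $c$, let $\hat I=\bigcup_{t\in I}T_t$.

**Definition 2.2** A *multiplier set on $I$* consists of a number $\lambda^0\ge0$, a locally absolutely continuous $p:I\to\mathbb R^n$, a Borel measure $\mu\ge0$ on $\hat I$ that is finite on each $T_t$, and a $\mu$-measurable function $m$. With
$$q(t):=p(t)+\operatorname{sgn}(t-c)\int_{T_t}m\,d\mu,$$
they must satisfy the following conditions, labelled to match those in [5].

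**(b):** $\dot p(t)\in\operatorname{co}\{\xi:(\xi,0)\in\mathcal E(t,\bar x(t),\bar v(t),q(t),\lambda^0)\}$ for a.e. $t\in I$.

**(c):** $m(t)\in G(t)$ $\mu$-a.e., and $\mu$ is supported on contact times.

**(d):** There are $(\ell_a,\ell_b)\in\partial_L\ell(\bar e)$, points $e_i\to\bar e$ in $E$ and normals $(\alpha_i,\beta_i)\in N^L_E(e_i)$ such that
$$q(a)=\lambda^0\ell_a+\lim\alpha_i\ \text{ if }a\in I,\qquad -q(b)=\lambda^0\ell_b+\lim\beta_i\ \text{ if }b\in I.$$

**(e):** $H_{\lambda^0}(t,\bar x(t),u,q(t))\le H_{\lambda^0}(t,\bar x(t),\bar u(t),q(t))$ for all $u\in U(t)$, for a.e. $t\in I$.

The *mass function* of the multiplier set is
$$M(t):=\lambda^0+|p(c)|+\mu(T_t).$$

For $I=[a,b]$, condition (d) is the usual transversality condition. If $E$ is a product, it gives the usual condition at each end-time belonging to $I$.

Consider a total preorder $\preceq$ on $[a,b]$ such that $t\preceq s$ whenever $t$ lies between $c$ and $s$. We call its equivalence classes *layers*. The layer containing $c$ is *central*. A layer $L$ meets each side of $c$ in an interval, possibly empty or a single point. It determines the interval
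$$I_L:=\{t:t\preceq s\}\qquad(s\in L),$$
which contains $c$. These intervals are nested.

**Theorem 2.3 (Layered Necessary Conditions)** *Let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. $R(\cdot)$, and assume (H1)–(H4) and (BS). Take any $c\in[a,b]$. Then there is a preorder as above and, for each layer $L$, a multiplier set on $I_L$, with the following properties.*

**(A):** *The mass function of the multiplier set of $L$ is positive at every $t\in L$. In particular, $\lambda^0+|q(c)|>0$ for the central layer.*

**(B):** *If $L$ is not central, its multiplier set has $\lambda^0=0$, $p(c)=0$ and $\mu(T_t)=0$ for all $t\in I_L\setminus\overline L$.*

**(C):** *Every time $t$ that is not interior to its layer, relative to $[a,b]$, is a contact time. For almost every such $t$ there is $m\in G(t)$ such that $\bar u(t)$ minimizes $u\mapsto m\cdot f(t,\bar x(t),u)$ over $U(t)$ if $t<c$, and maximizes it if $t>c$.*

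The proof is given in Section 4.

**Comments.**

(i): *The theorem contains [5, Thm. 2.2].* The layer of the $\preceq$-larger of $a$ and $b$ has $I_L=[a,b]$. For its multiplier set, identify the two copies of $c$ and subtract $\int_{T^-}m\,d\mu$ from $p$. This gives the representation of $q$ used in [5], off a countable set and at both end-times. Property (A) gives (1.2) after scaling. Condition (b) implies the costate inclusion of [5],
$$(-\dot p(t),0)\in\partial_CH_{\lambda^0}(t,\cdot,\cdot,\bar w(t),q(t))(\bar x(t),\bar v(t))-N^C_{S(t,\bar w(t))}(\bar x(t),\bar v(t)).$$
All other layers give additional information.

(ii): *The theorem is strictly stronger.* Consider minimizing $\int_0^1x\,dt$ subject to $\dot x=u\in[-1,1]$, $x(0)=0$ and $x\le0$. Every feasible process satisfies the conclusions of [5, Thm. 2.2]. Now apply Thm. 2.3 with $c=1$.

On a noncentral layer, (A), (B) and (e) force $u=-1$, as does (C) off the interiors of layers. This is impossible on an interval ending at a contact time, and on a non-null set of contact times. So the central layer contains $(0,1]$. Then $q(1)=0$, we may take $\lambda^0=1$, and $q(t)=-(1-t)-\mu([t,1])<0$ for $0<t<1$. Only the minimizer $x(t)=-t$ survives.

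(iii): *Limitations.* The extremality assertion in (C) is empty if $0\in G(t)$. It is also empty if $m\cdot f$ does not depend on $u$, as on boundary arcs of higher order constraints. A multiplier set may be unbounded near an end of $I_L$ that does not belong to $I_L$. So the theorem does not replace results such as [2, 13, 18], which give a bounded nondegenerate multiplier set under additional hypotheses.

## 3 Pointwise Nontriviality and Degeneracy

The first consequence is a form of (1.1) that makes no reference to layers.

**Theorem 3.1 (Pointwise Maximum Principle)** *Under the hypotheses of Thm. 2.3, almost every $t\in(a,b)$ has at least one of the following properties.*

*(i): For some $m\in G(t)$, the control $\bar u(t)$ minimizes or maximizes $m\cdot f(t,\bar x(t),\cdot)$ over $U(t)$.*

*(ii): For some base time there is a multiplier set, defined on an interval having $t$ in its interior, such that $\lambda^0+|q(\cdot)|$ is bounded away from zero near $t$.*

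In particular, suppose that $0\notin G(t)$ a.e. Then, for a.e. $t$, the point $F(t,\bar x(t),\bar u(t))$ lies on the boundary of $\operatorname{co}F(t,\bar x(t),U(t))$.

The second consequence identifies what must happen when every multiplier set degenerates at the initial time. Take $c=b$. An interval $(s,s')$ between two contact times is a *blocking arc* if there is a multiplier set on $(s,b]$ with
$$\lambda^0=0,\quad p(b)=0,\quad\mu((s',b])=0,\quad \mu([t,b])>0\ \text{ for all }t\in(s,s').$$
It is thus an abnormal extremal arc whose costate is annihilated on arrival at $s'$.

**Theorem 3.2 (Structure of Degeneracy)** *Under the hypotheses of Thm. 2.3, with $c=b$, at least one of the following holds.*

*(I): There is a multiplier set on $(a,b]$ with $\lambda^0+|q(b)|+\mu((a,b])>0$.*

*(II): There are times $\tau_k>a$ tending to $a$ with this property. Almost every $t\in(a,\tau_k)$ either lies in a blocking arc whose closure is in $(a,\tau_k]$, or is a contact time at which $\bar u(t)$ minimizes $m\cdot f(t,\bar x(t),\cdot)$ over $U(t)$ for some $m\in G(t)$.*

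**Comment.** Alternative (I) therefore holds if, near $a$, the contact times form a null set and there are no blocking arcs. This criterion does not involve the order of the constraint. For example, take $x'''=u\in[-1,1]$ with the constraint $x\ge0$. On a blocking arc $(s,s')$ with $s>a$, conditions (b) and (e) give $u=1$. Since $x(s)=x'(s)=0\le x''(s)$, we get $x(s')>0$, which is impossible. For this system, (I) holds whenever the contact set is null.

Finally, no restriction can be placed on the pattern of layers. Let $Z\subset[0,1]$ be a closed set containing $0$ and $1$, and put $t^*=\min(Z\cap[t,1])$. Let $\psi$ be a $C^1$ function with $\psi(0)=0$ and $\psi(u)=|u|/\log(1/|u|)$ for $0<|u|\le\frac12$. It is even and convex on $[-\frac12,\frac12]$, and $\psi'(0)=0$. Consider
$$(P_Z)\quad\begin{cases}\text{Minimize }\int_0^1t\,u(t)\,dt\ \text{ subject to}\\ \quad\dot x_1=u,\qquad \dot x_2=\psi(u)+(t^*-t)u-x_1,\qquad |u|\le\tfrac12,\\ \quad x(0)=0,\qquad x_2(t)-\operatorname{dist}(t,Z)\le0 .\end{cases}$$
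The hypotheses hold at the zero process, with $v=u$, $R(t)=\mathbb R$ and $k_S=1$.

**Theorem 3.3 (Sharpness)** *The zero process is the minimizer of $(P_Z)$. Take $c=1$. Every multiplier set on an interval $I$ with nonempty interior has $\lambda^0=0$. Its mass function vanishes to the right of every point of $Z$ interior to $I$. Hence, for any layers satisfying the conclusions of Thm. 2.3, the nonempty interiors of layers (taken in $\mathbb R$) are exactly the components of $[0,1]\setminus Z$.*

If $0$ is an accumulation point of $Z$, alternative (I) fails for $(P_Z)$. If $Z=[0,1]$, every layer is a point, so (C) cannot be omitted.

## 4 Proof of Thm. 2.3

We use the following form of Ekeland's principle. Let $\Phi$ be continuous on a complete metric space, and let $\Phi(\omega_0)\le\inf\Phi+\varepsilon^2$. Then some $\omega_1$ with $d(\omega_1,\omega_0)\le\varepsilon$ minimizes $\Phi+\varepsilon d(\cdot,\omega_1)$. We also use the measurable projection and selection theorems, and the sum and chain rules for limiting subdifferentials of Lipschitz functions [20].

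### 4.1 Preliminaries

Write $v=k_S(t)v'$ and take $v'$ as the new control variable. A normal or subgradient $(\alpha,\beta)$ becomes $(\alpha,k_S(t)\beta)$, so the conclusions are unaffected. We may therefore assume that
$$k_S\equiv1,\qquad \bar v(t)+\eta\mathbb B\subset R(t,\bar w(t)).$$
Put $k(t,w)=k_x(t,w)+k_v(t,w)$. The function $k(t):=k(t,\bar w(t))$ is integrable.

Since $S_0(t,w)$ is relatively open in $S(t,w)$, condition (BS) extends to limiting normals. Hence, for $(y,v)\in S_0(t,\bar w(t))$,
$$(\xi,\xi')\in\mathcal E(t,y,v,q,\lambda)\ \Longrightarrow\ |\xi|\le|\xi'|+2k(t)(\lambda+|q|). \tag{4.1}$$

Define
$$C:=1+k_h+\big(2+2(1+k_h)\|k\|_{L^1}\big)e^{2\|k\|_{L^1}}.$$
Suppose that $M(\cdot)$ is nondecreasing away from $c$, that $\lambda\le M(c)$ and $|p(c)|\le M(c)$, and that $|q-p|\le k_hM$. For $\delta\ge0$ with $\|\delta\|_{L^1}\le1$, Gronwall's inequality gives
$$|\dot p|\le2k(\lambda+|q|)+\delta M\ \text{ a.e.}\quad\Longrightarrow\quad \lambda+|q|\le CM. \tag{4.2}$$
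By (4.1) and (4.2), every multiplier set satisfies
$$|\dot p|\le2CkM\quad\text{a.e.} \tag{4.3}$$

By (H3), $F$ is jointly measurable on the set where $w\in W(t)$ and $(x,v)\in S_0(t,w)$. Indeed, it is there the pointwise limit of its values at dyadic roundings of $(x,v)$.

For each ball in a countable base of $\mathbb R^{n+1}$, select measurably a control in $U(t)$ whose image under $F(t,\bar x(t),\cdot)$ lies in that ball, when there is one. Use $\bar u(t)$ otherwise. This gives selections $u_j=(v_j,w_j)$ of $U$, $j\ge1$, whose images are dense in $F(t,\bar x(t),U(t))$ for a.e. $t$. Set $u_0=\bar u$ and $A_{0,i}=[a,b]$. For $j\ge1$ set
$$A_{j,i}=\big\{t:\ v_j(t)+i^{-1}\mathbb B\subset R(t,w_j(t)),\ \ k(t,w_j(t))+|F(t,\bar x(t),u_j(t))|\le i\big\}.$$
As $i\to\infty$, these measurable sets increase to a set of full measure.

Choose $r_i\downarrow0$ with $9r_i<\min\{1/i,\eta,\epsilon_0\}$, and such that $\ell$ is Lipschitz on $\bar e+2r_1\mathbb B$. Let $\Gamma_i$ be the closure of
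$$\{(t,\nabla_xh(t,x)):\ |x-\bar x(t)|<2r_i,\ h(t,x)>0,\ \nabla_xh(t,x)\text{ exists}\}.$$
These compact sets decrease to the graph of $t\mapsto\partial^>_xh(t,\bar x(t))$. We regard them as subsets of $T\times\mathbb R^n$, repeating the fiber over $c$ when $c$ is interior.

**Lemma 4.1** *If $|x-\bar x(t)|\le r_i$ and $m\cdot(x-\bar x(t))\le0$ for all $m$ with $(t,m)\in\Gamma_i$, then $h(t,x)\le0$.*

*Proof.* Suppose $h(t,x)>0$. Let $x'$ be the zero of $h(t,\cdot)$ on the segment $[\bar x(t),x]$ nearest to $x$. Lebourg's mean value theorem [7] gives a point $x''$ strictly between $x'$ and $x$, and $m\in\partial_Ch(t,\cdot)(x'')$, with $m\cdot(x-x')>0$. Since $h(t,\cdot)>0$ near $x''$, the vector $m$ is a convex combination of vectors $m'$ with $(t,m')\in\Gamma_i$. One of them has $m'\cdot(x-\bar x(t))>0$, a contradiction. $\square$

### 4.2 Approximate multipliers

The essential feature of the next result is that all errors at time $t$ are measured against $M_i(t)$.

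**Proposition 4.2** *For each $i\ge1$ there are $\lambda_i\in[0,1]$, $p_i\in W^{1,1}$, a finite measure $\nu_i\ge0$ on $\Gamma_i$ and a function $\delta_i\ge0$ with $\|\delta_i\|_{L^1}\le2^{-i}$ such that, writing*
$$M_i(t)=1+\nu_i(T_t\times\mathbb R^n),\qquad q_i(t)=p_i(t)+\operatorname{sgn}(t-c)\int_{T_t\times\mathbb R^n}m\,d\nu_i,$$
*the following hold.*

*(i): $|p_i(c)|\le1$ and $\lambda_i+|p_i(c)|\ge\frac12$.*

*(ii): $\lambda_i+|q_i|\le CM_i$ everywhere, and $|\dot p_i|\le(2Ck+\delta_i)M_i$ a.e.*

*(iii): For a.e. $t$ with $\delta_i(t)<1$, there is $(y,v)\in S(t,\bar w(t))$ within $\delta_i(t)$ of $(\bar x(t),\bar v(t))$ such that $(\dot p_i(t),0)$ is within $\delta_i(t)M_i(t)$ of $\mathcal E(t,y,v,q_i(t),\lambda_i)$.*

*(iv): For $j\le i$ and a.e. $t\in A_{j,i}$,*
$$H_{\lambda_i}(t,\bar x(t),u_j(t),q_i(t))\le H_{\lambda_i}(t,\bar x(t),\bar u(t),q_i(t))+\delta_i(t)M_i(t).$$

*(v): There are $e_i\in E$ with $|e_i-\bar e|\le2^{-i}$, and vectors with $|\alpha|\le2^{-i}M_i(a)$ and $|\beta|\le2^{-i}M_i(b)$, such that*
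$$(q_i(a)+\alpha,\,-q_i(b)+\beta)\in\lambda_i\partial_L\ell(e_i)+N^L_E(e_i).$$

*Proof.* Fix $i$, and write $r=r_i$ and $\Gamma=\Gamma_i$.

**Step 1: Decoupled processes, cut at $c$.** Let $\Omega(t)$ be the set of triples $\gamma=(j,y,z)$ such that
$$0\le j\le i,\quad t\in A_{j,i},\quad|y-\bar x(t)|\le r,\quad|z|\le8r,\quad(y,v_j(t)+z)\in S(t,w_j(t)).$$
Put $F(t,\gamma)=F(t,y,v_j(t)+z,w_j(t))$, with components $f(t,\gamma)$ and $\Lambda(t,\gamma)$. Let $\bar\gamma(t)=(0,\bar x(t),0)$, and define
$$\rho(\gamma,\gamma')=\mathbf 1_{\{j\ne j'\}}+|y-y'|+|z-z'|,\qquad\kappa(t)=2\big(i+k(t)+|F(t,\bar x(t),\bar u(t))|\big).$$
Then $\kappa$ is integrable. On $\Omega(t)$ we have $\rho\le3$, $|F(t,\gamma)|\le\kappa(t)/2$ and
$$|F(t,\gamma)-F(t,\gamma')|\le\kappa(t)\rho(\gamma,\gamma').$$

The next lemma is the familiar passage from bounded slope to pseudo-Lipschitz continuity; compare [9].

**Lemma 4.3** *For a.e. $t$ the following holds. If $(j,y,z)\in\Omega(t)$, $|z|\le4r$ and $|x-\bar x(t)|\le r$, then there is $z'$ with $(j,x,z')\in\Omega(t)$ and $|z'-z|\le2|x-y|$.*

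*Proof.* Minimize $2|y'-x|+|z'-z|$ subject to $(y',v_j(t)+z')\in S(t,w_j(t))$. The minimum is attained and is at most $2|y-x|\le4r$. A minimizer therefore has $|y'-\bar x(t)|\le3r$ and $|z'|\le8r$, so it corresponds to a point of $S_0(t,w_j(t))$. If $y'\ne x$, Fermat's rule yields a limiting normal $(\alpha,\beta)$ with $|\alpha|=2$ and $|\beta|\le1$. This contradicts (BS). $\square$

Let $X$ be the set of pairs $\omega=(e,\gamma(\cdot))$, where $e=(e_a,e_b)\in E$, $|e-\bar e|\le r$, and $\gamma$ is a measurable selection of $\Omega$. It is complete for the metric
$$d(\omega,\omega')=|e_a-e_a'|+|e_b-e'_b|+\int_a^b\kappa\rho(\gamma,\gamma')\,dt .$$
Write $\bar\omega=(\bar e,\bar\gamma)$.

For $t\in T^-$, put
$$O_t=[a,t],\qquad x(t)=e_a+\int_{O_t}f(s,\gamma(s))\,ds,\qquad d_t(\omega,\omega')=|e_a-e'_a|+\int_{O_t}\kappa\rho(\gamma,\gamma')\,ds.$$
For $t\in T^+$, put
$$O_t=[t,b],\qquad x(t)=e_b-\int_{O_t}f(s,\gamma(s))\,ds,\qquad d_t(\omega,\omega')=|e_b-e'_b|+\int_{O_t}\kappa\rho(\gamma,\gamma')\,ds.$$
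Then $|x(t)-x'(t)|\le d_t(\omega,\omega')$. The mismatch at $c$ and the cost are
$$\Delta(\omega)=e_b-e_a-\int_a^bf(t,\gamma(t))\,dt,\qquad J(\omega)=\ell(e)+\int_a^b\Lambda(t,\gamma(t))\,dt.$$

Set $K=7(C+1)$, and choose $\varepsilon>0$ with
$$2\varepsilon<r,\qquad\big(6(C+1)\|\kappa\|_{L^1}+2C+6K/r\big)\varepsilon\le2^{-i}. \tag{4.4}$$
For $\sigma\ge0$ let $\varphi_\sigma(\xi)=\sqrt{|\xi|^2+\sigma^2}-\sigma$. It satisfies $(|\xi|-\sigma)^+\le\varphi_\sigma(\xi)\le|\xi|$. Define
$$\begin{aligned}\pi_\sigma(t,x,\gamma)&=K\kappa(t)\big(3\varphi_\sigma(x-y)+(|z|-2r)^+\big),\\ \Theta_\sigma(\omega)&=\Big(\big((J(\omega)-J(\bar\omega)+\varepsilon^2)^+\big)^2+|\Delta(\omega)|^2+\sigma^2\Big)^{1/2},\\ \Psi_\sigma(\omega)&=\Theta_\sigma(\omega)+\int_a^b\pi_\sigma(t,x(t),\gamma(t))\,dt,\\ g_\sigma(t,m;\omega)&=m\cdot(x(t)-\bar x(t))+\int_{O_t}\pi_\sigma(s,x(s),\gamma(s))\,ds,\qquad(t,m)\in\Gamma.\end{aligned}$$

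The set $X_0=\{\omega:g_0(\cdot\,;\omega)\le0\text{ on }\Gamma\}$ is closed and contains $\bar\omega$. Also $\Psi_0\ge0$ and $\Psi_0(\bar\omega)=\varepsilon^2$. Ekeland's principle gives $\omega_*=(e_*,\gamma_*)\in X_0$ with $d(\omega_*,\bar\omega)\le\varepsilon$ and
$$\Psi_0(\omega_*)\le\Psi_0(\omega)+\varepsilon d(\omega,\omega_*)\qquad\text{for all }\omega\in X_0. \tag{4.5}$$

**Step 2: Penalizing a tightened constraint.** Take a dense sequence $(t_j,m_j)$ in $\Gamma$. For $l\ge1$ put
$$\begin{aligned}g_{l,j}(\omega)&=g_{1/l}(t_j,m_j;\omega)+\varepsilon d_{t_j}(\omega,\omega_*),\\ P_l(\omega)&=\Psi_{1/l}(\omega)+\varepsilon d(\omega,\omega_*)+l\sum_{j\le l}\big(g_{l,j}(\omega)^+\big)^2 .\end{aligned}$$
The sum is omitted if $\Gamma$ is empty. It vanishes at $\omega_*$, so $P_l(\omega_*)\le\Psi_0(\omega_*)+1/l$. The tightening term $\varepsilon d_t$ is what makes the following lemma work without convexity or controllability.

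**Lemma 4.4** $\ \liminf_{l\to\infty}\inf_XP_l\ge\Psi_0(\omega_*)$.

*Proof.* Along a subsequence, choose $\omega_l=(e_l,\gamma_l)$ such that $P_l(\omega_l)$ tends to this lower limit, which is finite. For $\omega\in X$ and $t\in T$ put
$$Y_\omega(t)=\int_{O_t}\big(F(s,\gamma(s)),\ \pi_0(s,x(s),\gamma(s)),\ \kappa(s)\rho(\gamma(s),\gamma_*(s))\big)\,ds.$$
The integrands are bounded by a fixed multiple of $\kappa$. By the Arzelà–Ascoli theorem, we may assume that $e_l\to e$ and that, uniformly on $T$,
$$Y_{\omega_l}\to Y=(Y^1,Y^2,Y^3),\qquad x_l\to x_\infty,\qquad d_t(\omega_l,\omega_*)\to D(t).$$
The penalty terms are bounded, so $g_{l,j}(\omega_l)^+\to0$ for each $j$. By density and continuity,
$$m\cdot(x_\infty(t)-\bar x(t))+Y^2(t)\le-\varepsilon D(t)\qquad\text{for all }(t,m)\in\Gamma. \tag{4.6}$$

Given $\vartheta>0$, we construct $\omega^\vartheta=(e,\gamma^\vartheta)\in X$. We describe it on $T^-$; the construction on $T^+$ is the mirror image.

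The function $D$ is continuous and nondecreasing on $T^-$. Let $s$ be its largest zero, or $s=a$ if it has none. Use $\gamma_*$ on $[a,s]$. Then $x^\vartheta=x_\infty$ and $Y_{\omega^\vartheta}=Y$ on $[a,s]$.

If $s<c$, take $c=s_0>s_1>\cdots$ tending to $s$. On $(s_{j+1},s_j]$ use $\gamma_{l_j}$, where $l_j$ is so large that
$$\|Y_{\omega_{l_j}}-Y\|_\infty+\|x_{l_j}-x_\infty\|_\infty\le\vartheta2^{-j}D(s_{j+1}).$$
This is possible because $D(s_{j+1})>0$.

Fix $t\in(s,c]$. Every piece that meets $[s,t]$ has $D(s_{j+1})\le D(t)$. Summing increments over these pieces shows that the first and third components of $Y_{\omega^\vartheta}(t)-Y(t)$ have norm at most $4\vartheta D(t)$. Hence $|x^\vartheta-x_\infty|\le4\vartheta D$, and $|x^\vartheta-x_{l_j}|\le5\vartheta D$ on the $j$-th piece. Since $\pi_0$ is $3K\kappa$-Lipschitz in $x$, the second component is at most $(4+15K\|\kappa\|_{L^1})\vartheta D(t)$ in absolute value.

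Combining these estimates with (4.6) gives, on $\Gamma$,
$$g_0(t,m;\omega^\vartheta)\le\big((4k_h+4+15K\|\kappa\|_{L^1})\vartheta-\varepsilon\big)D(t).$$
So $\omega^\vartheta\in X_0$ for small $\vartheta$. The quantity $\Psi_0+\varepsilon d(\cdot,\omega_*)$ is a continuous function of $e$ and of the values of $Y_\omega$ at the copies of $c$. Therefore (4.5) gives
$$\begin{aligned}\Psi_0(\omega_*)&\le\lim_{\vartheta\to0}\big[\Psi_0(\omega^\vartheta)+\varepsilon d(\omega^\vartheta,\omega_*)\big]\\&=\lim_l\big[\Psi_0(\omega_l)+\varepsilon d(\omega_l,\omega_*)\big]\le\lim_lP_l(\omega_l).\qquad\square\end{aligned}$$

By the lemma, $P_l(\omega_*)\le\inf P_l+\varepsilon_l^2$ for some positive numbers $\varepsilon_l\to0$. Ekeland's principle gives new points $\omega_l=(e_l,\gamma_l)$, with $d(\omega_l,\omega_*)\le\varepsilon_l$, that minimize $P_l+\varepsilon_ld(\cdot,\omega_l)$ over $X$. Consider only those $l$ with $\varepsilon_l\le\varepsilon$. Then $d(\omega_l,\bar\omega)\le2\varepsilon<r$.

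**Step 3: First order conditions.** Write $\sigma=1/l$ and define
$$\lambda=\frac{(J(\omega_l)-J(\bar\omega)+\varepsilon^2)^+}{\Theta_\sigma(\omega_l)},\qquad\zeta=\frac{\Delta(\omega_l)}{\Theta_\sigma(\omega_l)}.$$
Let $\nu$ be the measure placing mass $2l\,g_{l,j}(\omega_l)^+$ at $(t_j,m_j)$, for $j\le l$. Put $M(t)=1+\nu(T_t\times\mathbb R^n)$ and
$$p(t)=\zeta+\int_c^tM(s)\nabla_x\pi_\sigma(s,x_l(s),\gamma_l(s))\,ds.$$
Define $q$ from $p$ and $\nu$ as in the statement of the proposition. Abbreviate $H(t,\gamma)=q(t)\cdot f(t,\gamma)-\lambda\Lambda(t,\gamma)$.

Replace $\gamma_l$ by another selection $\gamma'$ on a measurable set $A$, and let $\theta=\int_A\kappa\,dt$. The state changes uniformly by $O(\theta)$. The function $\varphi_\sigma$ has bounded second derivatives, and the outer functions in $P_l$ are $C^1$. For $t\neq c$ we have $t\in O_{t_j}$ exactly when $t_j\in T_t$. A first order expansion and Fubini's theorem therefore show that $P_l+\varepsilon_ld(\cdot,\omega_l)$ changes by
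$$\int_A\big[Q(t,\gamma'(t))-Q(t,\gamma_l(t))\big]dt+o(\theta),$$
where
$$Q(t,\gamma)=-H(t,\gamma)+M(t)\big[\pi_\sigma(t,x_l(t),\gamma)+\varepsilon\kappa(t)\rho(\gamma,\gamma_*(t))\big]+\varepsilon_l\kappa(t)\rho(\gamma,\gamma_l(t)).$$

It follows that $\gamma_l(t)$ minimizes $Q(t,\cdot)$ over $\Omega(t)$ for a.e. $t$. Otherwise a measurable selection would lower $Q$ by a fixed positive multiple of $\kappa$ on a non-null set, and a small subset $A$ of that set would contradict minimality. By the triangle inequality for $\rho$, for a.e. $t$ and all $\gamma\in\Omega(t)$,
$$-H(t,\gamma_l)+M\pi_\sigma(t,x_l,\gamma_l)\le-H(t,\gamma)+M\pi_\sigma(t,x_l,\gamma)+2\varepsilon\kappa M\rho(\gamma,\gamma_l). \tag{4.7}$$

Next vary $e$ with $\gamma_l$ fixed. The smooth terms contribute the gradient $(-q(a),q(b))$. The distance terms contribute vectors of norm at most $2\varepsilon M(a)$ and $2\varepsilon M(b)$ in the two components. Since $|e_l-\bar e|<r$, Fermat's rule with the chain and sum rules gives (v).

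**Step 4: Estimates.** Let $\bar\rho(t)=\rho(\gamma_l(t),\bar\gamma(t))$, so that $\int\kappa\bar\rho\,dt\le2\varepsilon$. Set
$$\delta=\kappa\big(6(C+1)\varepsilon+C\bar\rho+3K\,\mathbf 1_{\{\bar\rho\ge r\}}\big).$$
By (4.4), $\|\delta\|_{L^1}\le2^{-i}$.

Suppose $\bar\rho(t)<r$, which is the case whenever $\delta(t)<1$. Then $\gamma_l(t)=(0,y,z)$. The bounds on $y$ and $z$ in the definition of $\Omega(t)$ are inactive, and $(|z|-2r)^+$ vanishes nearby. The $y$-gradient of $M\pi_\sigma$ is $-\dot p(t)$. Fermat's rule applied to (4.7) gives
$$(\dot p(t),0)\in\mathcal E(t,y,\bar v(t)+z,q(t),\lambda)+2\varepsilon\kappa(t)M(t)\,(\overline{\mathbb B}\times\overline{\mathbb B}).$$
This proves (iii). By (4.1), it also gives $|\dot p|\le2k(\lambda+|q|)+4\varepsilon\kappa M$ at these times.

Where $\bar\rho\ge r$ we have $|\dot p|\le3K\kappa M$. So $|\dot p|\le2k(\lambda+|q|)+\delta M$ a.e., and (4.2) proves (ii). In particular, $H(t,\cdot)$ is $C\kappa M$-Lipschitz with respect to $\rho$.

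Let $j\le i$ and $t\in A_{j,i}$. Lemma 4.3, applied to $(j,\bar x(t),0)$, gives
$$\gamma^j=(j,x_l(t),z')\in\Omega(t),\qquad|z'|\le4\varepsilon\le2r.$$
Note that $\pi_\sigma(t,x_l(t),\gamma^j)=0$. Inserting $\gamma^j$ in (4.7), we find
$$\begin{aligned}H(t,(j,\bar x(t),0))&\le H(t,\gamma^j)+6C\varepsilon\kappa M\\&\le H(t,\gamma_l)+6(C+1)\varepsilon\kappa M\le H(t,\bar\gamma)+\delta M.\end{aligned}$$
This is (iv).

**Step 5: Nontriviality.** By (4.7) and (ii), for a.e. $t$ and all $\gamma\in\Omega(t)$,
$$\pi_\sigma(t,x_l,\gamma_l)-\pi_\sigma(t,x_l,\gamma)\le(C+1)\kappa\rho(\gamma,\gamma_l). \tag{4.8}$$
Write $\gamma_l(t)=(j,y,z)$ and $x=x_l(t)$.

If $|z|>4r$, take $\gamma=\gamma^j$ in (4.8). The left side is at least $14(C+1)\kappa r$, while the right side is at most $12(C+1)\kappa r$. Hence $|z|\le4r$.

We can therefore apply Lemma 4.3 to $\gamma_l(t)$. It gives $\gamma=(j,x,z')$ with $|z'-z|\le2|x-y|$. Now (4.8) yields
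$$7(|x-y|-3\sigma)\le3|x-y|,$$
so $|x-y|\le6/l$. Letting $l\to\infty$, we conclude that the $y$-component of $\gamma_*$ equals the state $x_*$ of $\omega_*$ a.e.

Suppose $\Theta_0(\omega_*)=0$. Then $\Delta(\omega_*)=0$, so $x_*$ is a single absolutely continuous arc with endpoints $e_*\in E$. With the control encoded by $\gamma_*$, which takes values in $R(t)$, it satisfies the dynamics and the mixed constraint. Since $\omega_*\in X_0$ and $\pi_0\ge0$, Lemma 4.1 shows that it satisfies the state constraint. Moreover,
$$\|x_*-\bar x\|_{W^{1,1}}\le\varepsilon<\epsilon_0,\qquad J(\omega_*)\le J(\bar\omega)-\varepsilon^2.$$
This contradicts local optimality.

Hence $\Theta_0(\omega_*)>0$, and
$$\lambda^2+|\zeta|^2=\frac{\Theta_0(\omega_l)^2}{\Theta_0(\omega_l)^2+l^{-2}}\longrightarrow1 .$$
As $p(c)=\zeta$, any sufficiently large $l$ gives (i). The proposition is proved. $\square$

### 4.3 The layers

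Fix a free ultrafilter $\mathcal U$ on the positive integers, and define
$$t\preceq s\quad\Longleftrightarrow\quad\lim\nolimits_{\mathcal U}M_i(t)/M_i(s)<\infty .$$
This is a total preorder. Since each $M_i$ is nondecreasing away from $c$, we have $t\preceq s$ whenever $t$ lies between $c$ and $s$. Note also that $\sum_i\delta_i$ is integrable, so $\delta_i\to0$ a.e.

**Construction of the multiplier sets.** Fix a layer $L$ and a point $s\in L$, and write $I=I_L$. On each side of $c$, the sets $L$ and $I\setminus L$ are intervals. Consider the countable subset of $I$ consisting of $c$, the rationals in $I$, and the endpoints of these intervals that lie in $I$. Choose a subsequence along which $M_i(t)/M_i(s)$ converges to its $\mathcal U$-limit at every point of this set. By monotonicity, along this subsequence,
$$\frac{M_i(t)}{M_i(s)}\quad\begin{cases}\text{is bounded}&\text{for }t\in I,\\ \text{has positive lower limit}&\text{for }t\in L,\\ \text{tends to }0&\text{for }t\in I\setminus L.\end{cases}\tag{4.9}$$

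Divide $\lambda_i,p_i,\nu_i,q_i$ by $M_i(s)$, and mark the results with a tilde. By (4.9) and Proposition 4.2(ii), the derivatives $\dot{\tilde p}_i$ are dominated by an integrable function on each compact subinterval of $I$. Along a further subsequence:

- $\tilde\lambda_i\to\lambda^0$;
- $\tilde p_i\to p$ locally uniformly on $I$, with derivatives converging weakly in $L^1$ on compact subintervals;
- the restrictions of $\tilde\nu_i$ to the locally compact space $\hat I\times k_h\overline{\mathbb B}$ converge vaguely to a measure $\nu$.

The measure $\nu$ is carried by $\bigcap_i\Gamma_i$. Let $\mu$ be its marginal on $\hat I$, and let $m(t)$ be the barycenter of its disintegration over $t$. Then (c) holds.

We have $\tilde q_i(t)\to q(t)$ whenever $T_t$ has $\mu$-null boundary in $\hat I$. This covers all but countably many $t\in I$. It also covers $a$ and $b$ when they belong to $I$.

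Proposition 4.2(iv) and the density of the images of the $u_j$ now give (e). Proposition 4.2(v) gives (d), because by (4.9) the scaled error tends to zero at each end-time belonging to $I$.

To prove (b), note that for a.e. $t\in I$ the sequence $\dot{\tilde p}_i(t)$ is bounded. By Mazur's lemma, $\dot p(t)$ lies in the convex hull of its compact set of cluster points. Let $\xi$ be such a cluster point. The subgradients occurring in Proposition 4.2(iii) are bounded after scaling. Replacing $(\tilde q_i(t),\tilde\lambda_i)$ by $(q(t),\lambda^0)$ changes $H$ by a function whose Lipschitz constant tends to zero. Since $\partial_L$ and $N^L$ have closed graphs,
$$(\xi,0)\in\mathcal E(t,\bar x(t),\bar v(t),q(t),\lambda^0).$$
This proves (b).

**Proof of (A).** For $t\in L$, the set $T_t$ is compact. Hence, by Proposition 4.2(i) and (4.9),
$$\lambda^0+|p(c)|+\mu(T_t)\ \ge\ \limsup_i\big[\tilde\lambda_i+|\tilde p_i(c)|+\tilde\nu_i(T_t\times\mathbb R^n)\big]\ \ge\ \tfrac12\limsup_i\frac{M_i(t)}{M_i(s)}>0.$$

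**Proof of (B).** If $c\notin L$, then (4.9) at $t=c$ gives $M_i(s)\to\infty$. So $\lambda^0=0$ and $p(c)=0$.

Let $t\in I\setminus\overline L$ with $t\ne c$. Then $T_t$ lies in the interior, relative to $\hat I$, of $T_{t'}$ for some $t'\in I\setminus L$. Indeed, take $t'=t$ if $t$ is an end of $I$, and take $t'$ slightly beyond $t$ otherwise. Therefore
$$\mu(T_t)\le\liminf_iM_i(t')/M_i(s)=0.$$

**Proof of (C).** Suppose $t$ is not a contact time. By compactness, a fixed neighborhood of $t$ misses the time projection of $\Gamma_i$ for all large $i$. So $M_i$ is constant on that neighborhood, and $t$ is interior to its layer.

For the second assertion we treat $t<c$; the case $t>c$ is symmetric. Only countably many layers meet $[a,c)$ in a nondegenerate interval. After discarding the endpoints of these intervals, we may assume that the layer of $t$ meets $[a,c)$ in $\{t\}$ alone. Then
$$\lim\nolimits_{\mathcal U}M_i(\tau)/M_i(t)=0\qquad\text{for every }\tau\in(t,c).$$
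In particular, $\lim_{\mathcal U}\lambda_i/M_i(t)=0$.

By Proposition 4.2(ii), the limit $\hat q=\lim_{\mathcal U}q_i(t)/M_i(t)$ exists. Divide the identity
$$q_i(t)=q_i(\tau)-\int_t^\tau\dot p_i\,ds-\int_{[t,\tau)\times\mathbb R^n}m\,d\nu_i$$
by $M_i(t)$. Along $\mathcal U$, the first term on the right tends to zero. The second has norm at most $2C\int_t^\tau k\,ds+2^{-i}$. The scaled measure in the third has total mass $1-M_i(\tau)/M_i(t)$, which tends to $1$. Thus, for every $j$ and $\tau$, the vector $-\hat q$ is within $2C\int_t^\tau k\,ds$ of
$$\operatorname{co}\{m:(t',m)\in\Gamma_j\text{ for some }t'\in[t,\tau]\}.$$
Let $j\to\infty$ and $\tau\downarrow t$. In finite dimensions, convex hulls commute with decreasing intersections of compact sets. Hence $-\hat q\in G(t)$.

Finally, divide Proposition 4.2(iv) by $M_i(t)$ and take the limit along $\mathcal U$. Outside a fixed null set of times, we obtain
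$$\hat q\cdot f(t,\bar x(t),u_j(t))\le\hat q\cdot f(t,\bar x(t),\bar u(t))\quad\text{for all }j.$$
By density, the same inequality holds for all $u\in U(t)$. This is (C) with $m=-\hat q$, and Thm. 2.3 is proved. $\square$

## 5 Proof of Theorems 3.1, 3.2 and 3.3

**Proof of Theorem 3.1.** Let $A$ be the set of $t\in(a,b)$ at which $\bar u(t)\in U(t)$ and both (i) and (ii) fail. Suppose $A$ is not null. By the density theorem for outer measure, there is $c\in A$ such that $A$ has positive outer measure in every one-sided neighborhood of $c$.

Since (i) fails at $c$, we have $0\notin G(c)$. By separation and the closed graph property, there are a vector $\xi$ and an open interval $O\ni c$ such that
$$m\cdot\xi\ge1\quad\text{for all }m\in G(t),\ t\in O.$$
Shrink $O$ so that $2C|\xi|\int_Ok\,dt\le\frac12$.

Apply Thm. 2.3 with base time $c$. By (C), almost every $t\in A\cap O$ is interior to a layer $L$. Suppose $L$ is not central. Then (B) and (4.3) give, for its multiplier set and all $\tau\in L\cap O$,
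$$\operatorname{sgn}(\tau-c)\,q(\tau)\cdot\xi\ge\mu(T_\tau)-2C|\xi|M(\tau)\int_Ok\,ds\ge\tfrac12M(\tau).$$
The function $M$ is positive on $L$ and monotone near $t$. So (ii) holds at $t$, a contradiction.

Thus almost every $t\in A\cap O$ is interior to the central layer. Consider the central multiplier set. Its costate $q$ is continuous off a countable set. Since (ii) fails on $A$, we get $\lambda^0=0$ and $q(t)=0$ at times accumulating at $c$ from both sides.

Let $\mu^\pm$ be the masses of the atoms at the two copies of $c$, and let $m^\pm$ be the corresponding values of $m$. Taking one-sided limits of $q$ gives
$$p(c)=\mu^-m^-=-\mu^+m^+.$$
The inner product with $\xi$ shows that $\mu^-=\mu^+=0$. So $p(c)=0$, which contradicts (A). $\square$

**Proof of Theorem 3.2.** Apply Thm. 2.3 with $c=b$. All layers are then intervals. If some layer $L$ contains an interval $(a,\tau)$ with $\tau>a$, then $I_L\supset(a,b]$, and (A) gives (I).

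Otherwise, let $\tau_k$ be the infimum of the layer containing $a+(b-a)/(k+1)$. Then $\tau_k>a$ and $\tau_k\to a$. Every layer meeting $(a,\tau_k)$ is noncentral and has closure in $(a,\tau_k]$.

If such a layer has nonempty interior, its endpoints are contact times by (C). Its interior is then a blocking arc by (A) and (B). Property (C) applies to almost all the remaining points of $(a,\tau_k)$. This is (II). $\square$

**Proof of Theorem 3.3.** We first show that the zero process is the only feasible one. For a feasible process,
$$x_2(t)=\int_0^t\big[\psi(u(s))-(t-s^*)u(s)\big]ds.$$
Put $t_*=\max(Z\cap[0,t])$, $y(t)=\int_0^t|u|\,ds$ and $Y(t)=\int_0^ty(s_*)\,ds$. Since $t_*\ge s$ exactly when $t\ge s^*$, Fubini's theorem gives
$$Y(t)=\int_0^t(t-s^*)^+|u(s)|\,ds.$$
For $t\in Z$, Jensen's inequality and the state constraint yield
$$\psi(y(t))\le\int_0^t\psi(u)\,ds\le Y(t).$$
Hence $\psi(\dot Y(t))\le Y(t_*)\le Y(t)$ a.e.

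By the formula for $\psi$, this implies $\dot Y\le Y\log(1/Y)$ as long as $Y\le1/e$, with the right side read as $0$ at $Y=0$. Since $Y(0)=0$, Osgood's uniqueness criterion gives $Y\equiv0$. So $y(1)=0$ and $u=0$.

Now take a multiplier set, with $c=1$, on an interval $I$ with nonempty interior. The contact set is $Z$, and $m=(0,1)$. The right endpoint is free and there is no endpoint cost, so (d) gives $p(1)=0$. Conditions (b) and (e) give, a.e. on $I$,
$$q_2(t)=-\mu([t,1]),\qquad\dot q_1=q_2,\qquad q_1(t)+(t^*-t)q_2(t)=\lambda^0t. \tag{5.1}$$
Here $q_1$ is locally absolutely continuous and $q_1(1)=0$.

On a component of $[0,1]\setminus Z$, both $q_2$ and $t^*$ are constant, and differentiating the last relation gives $\lambda^0=0$. At almost every point of $Z\cap I$, differentiating it gives $\lambda^0=q_2\le0$. Since $I$ has positive length, $\lambda^0=0$ in all cases.

Let $s\in Z$ be interior to $I$. For $t<s$ we have $0\le t^*-t\le s-t$. Letting $t\uparrow s$ in (5.1) therefore gives $q_1(s)=0$. On the other hand,
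$$q_1(s)=\int_s^1\mu([t,1])\,dt.$$
So $\mu((s,1])=0$, and the mass function vanishes on $(s,1]$.

By (A), no point of $Z$ is interior to a layer. By (C), each component of $[0,1]\setminus Z$ lies in a single layer. The last assertion follows. $\square$
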